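# How Far Sub-sampling Can Be Improved for Bandits with Bounded Rewards of Unknown Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit algorithm BESA compares arms on sub-samples of equal size, and needs neither a model nor the range of the rewards. We ask how much of its regret can be saved without losing its guarantees, for bounded rewards and a unique optimal arm. For two arms satisfying the balance condition of Baransi, Maillard and Mannor, we show that its regret is $T^{1-\min(r,1)+o(1)}$, where the index $r$ compares the Cramér functions of the arms. The exponent can be arbitrarily close to 1, so the logarithmic bound published under this condition does not hold. Our main result is an exact trade-off for any number of arms and any $\rho\in(0,1]$. Suppose that an algorithm has regret at most $T^{1-\rho+o(1)}$ whenever $r\ge\rho$. Then on every instance with $r\ge1$ it pulls each sub-optimal arm at least $(1-o(1))\log T/D_\rho$ times in expectation, where $D_\rho$ is an explicit maximal log-likelihood over mixtures. A new scale-invariant algorithm attains this bound. On two arms with $r>1$ and an atom at their common minimum, BESA attains it for all small $\rho$. At $\rho=1$, its constant can be too large by an arbitrary factor.

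**Keywords:** Multi-armed Bandits, Sub-sampling, Lower Bounds, Laplace Transform Order.

## 1 Introduction

A learner that does not know the scale of its rewards can never be sure that an arm is bad, since the arm may hide a rare and very large payoff. It has to decide on which problems it is prepared to fail, and this decision fixes how much it must explore on the others. We study this choice in the stochastic bandit problem. Each arm $a\in\mathcal A=\{1,\dots,K\}$ returns i.i.d. rewards with law $\nu_a$ and mean $\mu_a$. With $\star$ the best arm, $\Delta_a=\mu_\star-\mu_a$, and $N_T(a)$ the number of pulls of $a$ in the first $T$ rounds, the regret is

$$\mathfrak R_T=\sum_{a\ne\star}\Delta_a\,\mathbb E[N_T(a)].\tag{1}$$

**Previous Work.** The logarithmic lower bound of Lai and Robbins [15] was extended to structured models in [12], and to algorithms with polynomial guarantees in [18]. When the range is unknown, a distant atom of small mass rules out logarithmic regret on all instances at once [13, 2].

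Baransi, Maillard and Mannor [3] introduced BESA. For two arms, the first statement of their Theorem 1 asserts a regret of at most $11\log T/\Delta_a+O(1)$ under a balance condition. Their Remark 2 suggests that Chernoff or even Sanov bounds could sharpen the constant. The later sub-sampling algorithms SSMC [8], RB-SDA [4] and LB-SDA [5] attain the Lai–Robbins bound on one-parameter exponential families, in general with some forced exploration. Outside these families their guarantees need additional tail or balance conditions, and the bound of [4] has a Chernoff rate as its constant. The property of sampling without replacement needed to apply that analysis to BESA is left as a conjecture in [4].

The closest work in spirit is that of Fan and Glynn [10]. They show that algorithms optimized for an exponential family can have polynomial regret outside it. They also express tail exponents as infima of ratios of divergences, and trade these exponents against expected regret. Our index $r$ is an analogue of their ratio for two arbitrary bounded laws.

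Our proofs use the first-order conditions of mixture likelihoods [17], a case of the duality between log-optimal e-variables and information projections [16]. They also use a universal-portfolio argument [9, 7], of a kind applied to bandits in [1]. The recent preprint [6] builds optimal policies from log-optimal e-values and gives a criterion for product models. The models considered here are not products: they allow every bounded law and constrain only the relation between the arms.

**Contribution.** All results concern bounded rewards of unknown range and a unique optimal arm.

- We find the exact regret exponent of BESA on two balanced arms (Theorem 1). This gives a counterexample to the first statement of [3, Theorem 1].
- For every $K$ and $\rho\in(0,1]$, we consider all algorithms with regret at most $T^{1-\rho+o(1)}$ on $\{r\ge\rho\}$. We prove a lower bound for them on $\{r\ge1\}$ (Theorem 2), and give an algorithm that matches it (Theorem 3).
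- For two arms with $r>1$ and an atom at their common minimum, we answer the question raised in [3, Remark 2] (Corollary 1). BESA has exactly the Chernoff constant, and any algorithm that lowers it is polynomially worse than BESA on another instance. If only the instances where BESA has regret $T^{o(1)}$ must be preserved, the best rate is $D_1$. In an explicit example, $D_1$ exceeds the Chernoff rate by an arbitrary factor and stays strictly below the Sanov rate.

Section 2 describes the algorithms and Section 3 works out two examples. Section 4 explains the quantity $D_\rho$, and Section 5 states the theorems. Their proofs are in the appendix.

**Setup and Notations.** An *instance* is a family of $K\ge2$ laws on $\mathbb R$ with bounded supports and a unique largest mean. No bound on the supports is given to the algorithm. Constants and $o(\cdot)$ terms may depend on the instance, and $1/\infty=0$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $\mathrm{kl}$ for its Bernoulli version, and $\mathbb E_a$ for integration against $\nu_a$.

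The successive rewards of arm $a$ are $X^a_1,X^a_2,\dots$, and we set

$$\bar X^a_n=\frac1n\sum_{i\le n}X^a_i,\qquad \hat L_{a,n}(\lambda)=\frac1n\sum_{i\le n}e^{-\lambda X_i^a}.$$

For a bounded law $\nu$ with mean $\mu_\nu$, let $m_\nu$ be the minimum of its support, and let

$$L_\nu(\lambda)=\int e^{-\lambda x}\,\nu(dx),\qquad I_\nu(x)=\sup_{\lambda\ge0}\{-\lambda x-\log L_\nu(\lambda)\}.$$

For $\nu=\nu_a$ we write $m_a,L_a,I_a$. We use three standard facts.

- **(F1)** $I_\nu$ is convex, lower semicontinuous and non-increasing, and it is continuous on the interval where it is finite. It vanishes exactly on $[\mu_\nu,\infty)$ and is infinite below $m_\nu$. Also $I_\nu(x)\le-\log\nu((-\infty,x])$, with equality at $m_\nu$.
- **(F2)** (Chernoff, Cramér.) We have $\mathbb P(nI_a(\bar X^a_n)\ge z)\le e^{-z}$ for $z>0$. If $I_a(x)<\infty$, then $\mathbb P(\bar X_n^a\le x)=e^{-nI_a(x)+o(n)}$.
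- **(F3)** (Hoeffding [14].) Given the rewards, a uniform sub-sample of size $n$ drawn without replacement from $X^a_1,\dots,X^a_N$ has mean at most $x$ with probability at most $(e^{\lambda x}\hat L_{a,N}(\lambda))^n$, for every $\lambda\ge0$. Its mean also satisfies Hoeffding's inequality around $\bar X_N^a$.

By convex duality, for every $s>0$,

$$I_\nu\ge sI_{\nu'}\ \text{ on }\mathbb R\quad\Longleftrightarrow\quad L_\nu(s\lambda)\le L_{\nu'}(\lambda)^s\ \text{ for all }\lambda\ge0.\tag{2}$$

**Definition 1.** *Let $r(\nu,\nu')\in[0,\infty]$ be the supremum of the $s>0$ satisfying (2), with $\sup\emptyset=0$. The* index *of an instance is $r=\min_{a\ne\star}r(\nu_\star,\nu_a)$.*

Thus (2) holds for all finite $0<s\le r(\nu,\nu')$. The condition $r\ge1$ says that the best arm dominates the others in the Laplace transform order [19]. It holds under first- or second-order stochastic dominance, and hence within any natural exponential family.

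**Definition 2.** *Let $f_\lambda(x)=e^{-\lambda x}/L_\star(\lambda)$. For $\rho\in(0,1]$, let $\mathcal H_\rho$ be the set of finite convex combinations of the functions $f_\lambda^\rho$, $\lambda\ge0$. For $a\ne\star$, define*

$$D_\rho(a)=\frac1\rho\,\sup_{h\in\mathcal H_\rho}\mathbb E_a[\log h].$$

## 2 BESA and the TMD Algorithm

We consider BESA for two arms. It first pulls each arm once. In each later round it draws, from the arm with more rewards, a uniform sub-sample without replacement whose size is the other arm's count. It compares the two averages and pulls the winner. We only assume that a less-pulled arm wins a tie with probability at least $1/2$, which covers both tie rules of [3].

The algorithm that attains our lower bound is **TMD** (**T**ilt-**M**ixture **D**uels). It takes its schedule of leaders and challengers from [15], and uses a new duel.

---

**Algorithm 1.** TMD($\rho$) in round $t>K$, after one pull of each arm

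**Require:** the current count $n_a$ and empirical mean $\hat\mu_a$ of each arm.

1. Set $M=\lceil t/(4K)\rceil$, $k=\lceil(\log t)^{1/8}\rceil$ and $\tau_t=\log t+\sqrt{\log t}$.
2. The *leader* $\ell$ maximizes $\hat\mu_a$ among the arms with $n_a\ge M$, with ties broken by label. The *challenger* is $b=1+(t\bmod K)$.
3. If $\hat\mu_b\ge\hat\mu_\ell$, pull $b$ and end the round.
4. Let $W=\max_{i\le M}X_i^\ell-\min_{i\le M}X_i^\ell$. If $W=0$, pull $\ell$ and end the round.
5. For $j=0,\dots,k^2$, set $\lambda_j=j/(kW)$ and $\hat f_j(x)=e^{-\lambda_jx}/\hat L_{\ell,M}(\lambda_j)$. Maximizing over probability vectors $\pi$, compute
$$Z=\frac1\rho\max_\pi\sum_{i=1}^{n_b}\log\sum_{j=0}^{k^2}\pi_j\,\hat f_j(X_i^b)^\rho .$$
6. Pull $b$ if $Z\le\tau_t$, and pull $\ell$ otherwise.

---

A leader exists because some arm has at least $(t-1)/K$ pulls. Line 5 maximizes a concave function in dimension $O((\log t)^{1/4})$. An increasing affine map of the rewards leaves every $\hat f_j(X_i^b)$ unchanged, so TMD has the same scale invariance as BESA.

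## 3 Two Scenarios

The following scenarios are solved exactly, using Proposition 1 and the results of Section 5. All rewards lie in $[0,1]$. Let $\beta_k$ be the law of the average of $k$ fair bits, so that $I_{\beta_k}=kI_{\beta_1}$, and let $\mathrm{Ber}(p)$ be the Bernoulli law with mean $p$. Both scenarios use the inequality

$$r\big(\mathrm{Ber}(1-4^{-\rho}),\beta_2\big)\ge\rho\qquad\text{for }\tfrac12\le\rho\le1.\tag{3}$$

To check it, put $w=e^{\lambda/2}\ge1$. The right side of (2) becomes $(w+1)^{2\rho}-w^{2\rho}\ge2^{2\rho}-1$, which holds by convexity.

### 3.1 Scenario 1: Balanced Arms with Nearly Linear Regret

Take $\nu_\star=\mathrm{Ber}(3/4)$ and $\nu_a=\beta_k$ with $k\ge3$, so that the gap is $1/4$. By (3), $I_\star\ge I_{\beta_2}=(2/k)I_a$, with equality at $x=0$. Hence $r=2/k$.

The balance function of [3], recalled in Section 5, satisfies $\alpha_{1/2}(M,1)\le(1-2^{-k-1})^M$. The hypothesis of the first statement of [3, Theorem 1] therefore holds. Nevertheless, our Theorem 1 gives

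$$\mathfrak R_T(\mathrm{BESA})=T^{1-2/k+o(1)}.$$

The example does not concern the second statement of that theorem, which adds a logarithmic number of initial pulls.

### 3.2 Scenario 2: The Whole Trade-off in Closed Form

Take $\nu_\star=\beta_2$ and $\nu_a=\mathrm{Ber}(1/2-\Delta)$ with $0<\Delta<1/2$, and put $q=1/2+\Delta$. Since $I_\star=2I_{\beta_1}\ge2I_a$, we have $r\ge2$. Both arms have an atom at 0. We claim that

$$D_\rho(a)=\begin{cases}2\,\mathrm{kl}(q,1/2)=I_\star(\mu_a),&0<\rho\le1/2,\\[2pt] \mathrm{kl}(q,4^{-\rho})/\rho,&1/2\le\rho\le1.\end{cases}\tag{4}$$

Let $\rho\ge1/2$ and $p=4^{-\rho}$. The upper bound follows from (3) and Proposition 1(a). For the lower bound, take $h=1-w+wf_\lambda^\rho$ with $w=(q-p)/(1-p)$. As $\lambda\to\infty$, we have $h(0)\to q/p$ and $h(1)\to(1-q)/(1-p)$, so $\mathbb E_a\log h\to\mathrm{kl}(q,p)$. For $\rho\le1/2$, Proposition 1(b) gives $I_\star(\mu_a)\le D_\rho(a)\le D_{1/2}(a)=I_\star(\mu_a)$.

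**Table 1.** Best possible coefficient $\Delta/D_\rho(a)$ of $\log T$ in Scenario 2 with $\Delta=0.01$. The coefficient of BESA is 25.0.

| $\rho$ | $\le0.5$ | $0.6$ | $0.75$ | $1$ |
|---|---|---|---|---|
| Best coefficient | 25.0 | 0.53 | 0.15 | 0.065 |

As $\Delta\to0$, the coefficient of BESA is asymptotic to $1/(4\Delta)$. That of TMD(1) is at most $7\Delta$, because $D_1(a)\ge\frac12\log\frac43$. TMD(1) thus gains a factor of order $\Delta^{-2}$, and it still has logarithmic regret on every two-armed instance where BESA does.

In contrast, no gain is possible for an algorithm that must have regret at most $T^{1/2+o(1)}$ wherever BESA does. The Sanov rate is out of reach even at $\rho=1$, since $\mathrm{KL}(\nu_a,\nu_\star)=D_1(a)+(1-q)\log3$.

## 4 Intuition and Properties

### 4.1 Where Does the Trade-off Come From?

This subsection is informal. Suppose that the best arm has $n$ rewards with a low average $x$, while arm $a$ has many rewards. This happens with probability about $e^{-nI_\star(x)}$. BESA then waits about $e^{nI_a(x)}$ rounds before pulling the best arm again. Choosing $n$ so that the wait is $T$ gives regret $T^{1-I_\star(x)/I_a(x)}$, and the worst $x$ gives $T^{1-r}$.

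An algorithm that matches these exponents on $\{r\ge\rho\}$ can abandon arm $a$ only after rejecting, at level about $T^{-\rho}$, the hypothesis $r(\nu_a,\nu_\star)\ge\rho$. By (2), this hypothesis says exactly that every $f_\lambda^\rho$ has expectation at most 1. BESA behaves as if it tested with the best single $\lambda$, and so uses only the mean of the challenger. Mixtures over $\lambda$ are equally valid tests, and they also detect a challenger that is too dispersed.

### 4.2 Properties of the Rate $D_\rho$

**Proposition 1.** *Consider any instance and any $a\ne\star$.*

*(a) If $\nu'$ is bounded and $r(\nu',\nu_\star)\ge\rho$, then $\rho D_\rho(a)\le\mathrm{KL}(\nu_a,\nu')$.*

*(b) $D_\rho(a)$ is non-decreasing in $\rho$, and $0<I_\star(\mu_a)\le D_\rho(a)\le\mathrm{KL}(\nu_a,\nu_\star)$. The last three quantities coincide if $\nu_a$ and $\nu_\star$ lie in one natural exponential family.*

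*(c) If $\nu_\star((-\infty,m_a])>0$, there is $\rho_0>0$ such that $D_\rho(a)=I_\star(\mu_a)$ for all $\rho\le\rho_0$.*

*Proof.* (a) By (2), $\int h\,d\nu'\le1$ for $h\in\mathcal H_\rho$. Apply the Donsker–Varadhan inequality $\mathbb E_a\log h\le\mathrm{KL}(\nu_a,\nu')+\log\int h\,d\nu'$.

(b) Monotonicity is the power-mean inequality. The choices $h=f_\lambda^\rho$ give the lower bound, and (a) with $\rho=1$ and $\nu'=\nu_\star$ gives the upper bound. In an exponential family, $\nu_a=f_\lambda\nu_\star$ for some $\lambda>0$, so $\mathrm{KL}(\nu_a,\nu_\star)=\mathbb E_a\log f_\lambda\le I_\star(\mu_a)$.

(c) If $\nu_a$ is a point mass, no mixture exceeds its best component there, and the claim follows. Otherwise $m_\star\le m_a<\mu_a<\mu_\star$. The function $\psi(\lambda)=\mathbb E_a\log f_\lambda$ then has $\psi''<0$ and attains its maximum $I_\star(\mu_a)$ at some $\theta\in(0,\infty)$. It suffices to prove that, for small $\rho$,

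$$\log\mathbb E_a[(f_\lambda/f_\theta)^\rho]\le0\quad\text{for all }\lambda\ge0,\tag{5}$$

because Jensen's inequality then gives $\mathbb E_a\log(h/f_\theta^\rho)\le0$ for every $h\in\mathcal H_\rho$.

Let $R$ be the diameter of the support of $\nu_a$. Since $L_\star(\lambda)\ge\nu_\star((-\infty,m_a])e^{-\lambda m_a}$, there is a constant $A$ such that $f_\lambda(y)/f_\theta(y)\le e^{A-\lambda(y-m_a)}$ on this support for all $\lambda\ge0$. Choose $\Lambda\ge\theta$ with $\Lambda(\mu_a-m_a)\ge A+1$.

For $\lambda\ge\Lambda$, the ratio is at most $e^{A-\Lambda(y-m_a)}$, and Hoeffding's lemma bounds the left side of (5) by $-\rho+\rho^2\Lambda^2R^2/8$. For $\lambda\le\Lambda$, we have $\psi(\lambda)-\psi(\theta)\le-c(\lambda-\theta)^2$ for some $c>0$, and the same lemma gives the bound $\rho(\lambda-\theta)^2(-c+\rho R^2/8)$. Both bounds are non-positive for small $\rho$. ∎

## 5 Regret Bounds

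For two arms, with $F_a$ the distribution function of $\nu_a$, the balance function of [3] at sample size one is

$$\alpha_{1/2}(M,1)=\mathbb E_{X\sim\nu_\star}\Big[\big(1-F_a(X)+\tfrac12\nu_a(\{X\})\big)^M\Big].$$

**Definition 3.** *A two-armed instance is* balanced *if $F_a(m_\star)>0$.*

This is equivalent to the hypothesis in [3] that $\alpha_{1/2}(M,1)$ decays geometrically in $M$. Indeed, we always have $\alpha_{1/2}(M,1)\le(1-F_a(m_\star)/2)^M$. Conversely, if $F_a(m_\star)=0$, right-continuity gives $\mathbb P(F_a(X)<\varepsilon)>0$ for every $\varepsilon>0$, and so $\alpha_{1/2}(M,1)\ge c_\varepsilon(1-\varepsilon)^M$.

**Theorem 1 (Regret of BESA).** *Let $K=2$.*

*(a) On every instance, $\mathfrak R_T\ge T^{1-\min(r,1)-o(1)}$.*

*(b) On every balanced instance, $\mathfrak R_T\le T^{1-\min(r,1)+o(1)}$. If in addition $r>1$, then $\limsup_T\mathbb E[N_T(a)]/\log T\le1/I_\star(\mu_a)$.*

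**Definition 4.** *An algorithm for $K$ arms is* $\rho$-robust *if $\mathfrak R_T\le T^{1-\rho+o(1)}$ on every instance with $r\ge\rho$.*

**Theorem 2 (Lower bound).** *Let $K\ge2$ and $\rho\in(0,1]$. On every instance with $r\ge1$, every $\rho$-robust algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E[N_T(a)]}{\log T}\ge\frac1{D_\rho(a)}\qquad\text{for all }a\ne\star.$$

*If $K=2$ and $\nu_\star$ has an atom at $m_\star$, it is enough that the algorithm has regret at most $T^{1-\rho+o(1)}$ on the balanced instances of index greater than $\rho$.*

**Theorem 3 (Matching upper bound).** *Let $K\ge2$ and $\rho\in(0,1]$. On every instance with $\rho\le r<1$, TMD($\rho$) has regret $O(T^{1-r})$. On every instance with $r\ge1$, it satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E[N_T(a)]}{\log T}=\frac1{D_\rho(a)}\qquad\text{for all }a\ne\star.$$

*In particular, it is $\rho$-robust.*

*Remark 1.* Theorem 3 needs no balance or tail condition. The single algorithm TMD(1) has logarithmic regret on all bounded instances with a Laplace-dominant best arm. By Proposition 1(b), it also attains the Lai–Robbins constant on every bounded natural exponential family.

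*Remark 2.* The lower bound uses alternatives with a larger support. For an algorithm invariant under increasing affine maps, these can be rescaled, so robustness on $[0,1]$ is enough. The bound does not cover algorithms whose guarantees rely on a known range.

We can now compare any algorithm directly with BESA. Let $\mathcal C_\rho$ be the class of two-armed algorithms whose regret is at most $T^{1-\rho+o(1)}$ on every instance where that of BESA is.

**Corollary 1.** *Consider a two-armed instance with $r>1$ in which $m_a=m_\star$ and both laws have an atom at this point.*

*(a) For every $\rho\in(0,1]$, the minimum of $\liminf_T\mathfrak R_T/\log T$ over $\mathcal C_\rho$ is $\Delta_a/D_\rho(a)$, and TMD($\rho$) attains it.*

*(b) For BESA, $\mathfrak R_T/\log T\to\Delta_a/I_\star(\mu_a)$.*

*(c) Suppose that an algorithm has $\liminf_T\mathfrak R_T/\log T<\Delta_a/I_\star(\mu_a)$ on this instance. Then there are $\gamma>0$ and a balanced instance on which its regret is at least $T^\gamma$ times that of BESA for infinitely many $T$.*

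*Proof.* By Theorem 1(a), every $\rho$-robust algorithm is in $\mathcal C_\rho$, and this includes TMD($\rho$). By Theorem 1(b), the last sentence of Theorem 2 applies to every member of $\mathcal C_\rho$. Together with Theorem 3, this proves (a).

Now take an algorithm whose regret is at most $T^{o(1)}$ times that of BESA on every balanced instance. The last sentence of Theorem 2 applies to it for every $\rho$. With $\rho$ small, Proposition 1(c) gives $\liminf_T\mathfrak R_T/\log T\ge\Delta_a/I_\star(\mu_a)$. The contrapositive is (c). Applying the same bound to BESA itself, and using Theorem 1(b), gives (b). ∎

## 6 Discussion and Conclusion

How far BESA can be improved depends on which of its guarantees are kept, and the curve $\rho\mapsto D_\rho$ gives the exact dependence. On the instances of Corollary 1, keeping all of its regret exponents leaves no room for improvement. Keeping only its sub-polynomial guarantees allows the rate $D_1$. There is then no gain on exponential families, but the gain can be arbitrarily large outside them.

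The results are asymptotic, and we make no claim about TMD at small horizons. For BESA on unbalanced instances we prove only the lower bound of Theorem 1(a), and we do not analyze its tournament for more than two arms. Extending Theorems 2 and 3 to unbounded rewards is a natural next step.

## Appendix A: Proof of Theorem 1

### A.1 The Lower Bound

The case $r\ge1$ is trivial, since $\mathfrak R_T\ge\Delta_a$ for $T\ge2$. Otherwise fix $s\in(r,1)$ and a point $x$ with $I_\star(x)<sI_a(x)$. Then $I_\star(x)<\infty$ and $x<\mu_a$. Choose $J$ with $I_\star(x)/s<J<I_a(x)$, and $\lambda\ge0$ with $e^{\lambda x}L_a(\lambda)<e^{-J}$. Put $\eta=(\mu_a-x)/2$ and $n=\lceil\log(2T)/J\rceil$, and consider the events

$$E_1=\{\bar X^a_j\ge x+\eta\ \ \forall j\ge1\},\qquad E_2=\{e^{\lambda x}\hat L_{a,j}(\lambda)\le e^{-J}\ \ \forall j\ge n\},\qquad E_3=\{\bar X^\star_n\le x\}.$$

A random walk with positive drift stays non-negative with positive probability, so $\mathbb P(E_1)>0$. By the strong law, $\mathbb P(E_2)\to1$. The event $E_3$ is independent of both, so (F2) gives

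$$\mathbb P(E_1\cap E_2\cap E_3)\ge T^{-I_\star(x)/J-o(1)}.$$

Condition on rewards in this intersection, and consider the duels played while $\star$ has exactly $n$ pulls. Let $j$ be the count of $a$ in such a duel.

- If $j<n$, then $\star$ wins only if its sub-sample has mean at least $x+\eta$. By (F3), this has probability at most $e^{-cj}$, with $c>0$ independent of $T$. Each value of $j$ occurs at most once.
- If $j\ge n$, then $\star$ wins only if the sub-sample of $a$ has mean at most $x$. By (F3), this has probability at most $e^{-nJ}\le1/(2T)$.

Hence $N_T(\star)\le n$ with conditional probability at least $\frac12\prod_{j\ge1}(1-e^{-cj})>0$. Since $I_\star(x)/J<s$, we get $\mathfrak R_T\ge T^{1-s}$ for large $T$. Let $s\downarrow r$. ∎

### A.2 The Lower Tail of a Sub-sample

**Lemma 1.** *Suppose that $p=F_a(x_0)>0$, and let $\varepsilon>0$. There are $c\in(0,1)$ and events $G_N$, determined by $X^a_1,\dots,X^a_N$ and failing with probability at most $e^{-cN}/c$, with the following property. On $G_N$, for all $n\le cN$ and $x\ge x_0$, a uniform sub-sample of size $n$ of these $N$ rewards has mean at most $x$ with conditional probability at least $c\,e^{-n(I_a(x)+\varepsilon)}$.*

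*Proof.* By (F1), $I_a$ is finite and continuous on $[x_0,\infty)$, and eventually zero. Choose $x_0<x_1<\dots<x_d$ such that every $x\ge x_0$ has some $x_j\le x$ with $I_a(x_j)\le I_a(x)+\varepsilon/4$. Choose $\eta>0$ such that $I_a(x_j-\eta)\le I_a(x_j)+\varepsilon/4$ whenever $x_j>m_a$. Let $Y_i$ be $X_i^a$ rounded up to the lattice $x_0+\eta\mathbb Z$. There is $c_1>0$ such that, for all $n$ and $j$,

$$\mathbb P(Y_1+\dots+Y_n\le nx_j)\ge c_1e^{-n(I_a(x_j)+\varepsilon/2)}.\tag{6}$$

Indeed, the left side is always at least $p^n$. This covers bounded $n$, and also the case $x_j=m_a$, where $j=0$ and $p=e^{-I_a(x_0)}$. If $x_j>m_a$ and $n$ is large, apply (F2) at $x_j-\eta$.

Let $p_v>0$ be the probabilities of the finitely many values $v$ of $Y_1$, and put $\theta=e^{-\varepsilon/4}$. Let $G_N$ be the event that each $v$ occurs at least $(1+\theta)p_vN/2$ times among $Y_1,\dots,Y_N$. It fails with exponentially small probability.

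Suppose that $G_N$ holds and $n\le(1-\theta)N\min_vp_v/2$. Then each successive draw without replacement gives $v$ with conditional probability at least $\theta p_v$. Every sequence of $n$ values therefore has at least $\theta^n$ times its i.i.d. probability. The lemma follows from (6) and $X_i^a\le Y_i$. ∎

### A.3 The Upper Bound

We may assume $r>0$. We first show that

$$\mathbb P(N_t(a)\ge t/2)=O(t^{-s})\qquad\text{for every }0<s<\min(r,2).\tag{7}$$

Each pair of counts occurs at most once in a run. We may therefore draw the sub-sampling indices for all pairs in advance, independently of the rewards. For a fixed pair, the duel then compares the averages of two i.i.d. samples. Let $u=\lceil C\log t\rceil$. By Hoeffding's inequality and a union bound over at most $t^2$ pairs, we can fix $C$ so that, with probability $1-O(t^{-2})$, arm $\star$ wins every duel up to round $t$ in which both counts are at least $u$.

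On this event, $N_{\lfloor t/3\rfloor}(\star)\ge u$ implies $N_t(a)\le\max(t/3,u)<t/2$ for large $t$. It remains to bound $\mathbb P(N_{\lfloor t/3\rfloor}(\star)<u)$.

Choose $s'\in(s,r)$ and $\delta>0$ with $s'(1-2\delta)>s$. As the instance is balanced, Lemma 1 applies with $x_0=m_\star$ and $\varepsilon=\delta/(2C)$. Let $E$ be the event that $G_N$ holds for all $N\ge t/7$ and that

$$nI_a(\bar X^\star_n)<(1-2\delta)\log t\qquad\text{for all }n<u.$$

Since $I_\star\ge s'I_a$, (F2) gives $\mathbb P(E^c)\le ut^{-s'(1-2\delta)}+O(e^{-ct/7})=O(t^{-s})$.

Condition on rewards in $E$, with $t$ large. In a round of $(t/6,t/3]$ where $\star$ has $n<u$ pulls, arm $a$ has at least $t/7$ pulls. By Lemma 1 and the tie rule, $\star$ wins this round with conditional probability at least

$$\tfrac c2\,t^{-1+2\delta}e^{-n\varepsilon}\ge t^{-1+\delta}.$$

There are at least $t/7$ rounds in this interval. The probability that $\star$ stays below $u$ pulls is thus at most $\mathbb P(\mathrm{Bin}(\lceil t/7\rceil,t^{-1+\delta})<u)=O(t^{-2})$. This proves (7).

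Now fix $0<J<I_\star(\mu_a)$, and choose $x>\mu_a$ and $\lambda\ge0$ with $e^{\lambda x}L_\star(\lambda)<e^{-J}$. Suppose that $a$ wins the duel of round $t+1\le T$, with $n=N_t(a)\ge\log T/J$. One of the following holds:

1. $N_t(a)\ge t/2$.
2. $\bar X^a_n>x$.
3. $e^{\lambda x}\hat L_{\star,N}(\lambda)>e^{-J}$ for some $N\ge t/2$.
4. None of the above holds, and the sub-sample of $\star$ has mean at most $x$.

Each $n$ corresponds to at most one pull of $a$, so case 2 contributes at most $\sum_n\mathbb P(\bar X_n^a>x)=O(1)$ expected pulls. The probability of case 3 is exponentially small in $t$. By (F3), case 4 has probability at most $1/T$ in each round. With (7), we obtain

$$\mathbb E[N_T(a)]\le\frac{\log T}J+O\Big(\sum_{t\le T}t^{-s}\Big).$$

If $r\le1$, let $s\uparrow r$. If $r>1$, take $s>1$ and let $J\uparrow I_\star(\mu_a)$. ∎

## Appendix B: Proof of Theorem 2

The main step is to construct an alternative law for which Proposition 1(a) is nearly an equality.

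**Lemma 2.** *Suppose that $D_\rho(a)<\infty$, and let $\varepsilon\in(0,1)$. There is a bounded law $\nu'$ such that*

$$\mathrm{KL}(\nu_a,\nu')\le\rho D_\rho(a)-\log(1-\varepsilon),\qquad I_{\nu'}(x)\ge\rho I_\star(x)+\varepsilon/4\quad\text{for all }x\le\mu_\star.$$

*Proof.* By translation, assume that $\nu_a$ and $\nu_\star$ are supported in $[0,R]$. Enumerate the non-negative rationals as $\theta_0=0,\theta_1,\dots$. Let $h_n$ maximize $\mathbb E_a\log h$ over the convex hull of $f_{\theta_0}^\rho,\dots,f^\rho_{\theta_n}$. These functions are continuous and positive on $[0,R]$, so the maximum exists. Differentiating in the direction of each vertex gives

$$\mathbb E_a[f_{\theta_j}^\rho/h_n]\le1\qquad(j\le n).$$

In particular $\mathbb E_a[1/h_n]\le1$, since $f_0=1$.

The functions $1/h_n$ are non-decreasing. By Helly's selection theorem, a subsequence converges pointwise to some $g:[0,R]\to[0,\infty]$. Fatou's lemma gives

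$$\mathbb E_a[f_\lambda^\rho\,g]\le1\tag{8}$$

for rational $\lambda\ge0$. Thus $\mathbb E_ag\le1$, and (8) extends to all $\lambda\ge0$ by dominated convergence. For $\delta>0$, the function $z\mapsto\delta z-\log z$ is bounded below. Fatou's lemma therefore also gives $\mathbb E_a[\delta g-\log g]\le\delta+\rho D_\rho(a)$. Letting $\delta\downarrow0$, we get $\mathbb E_a[-\log g]\le\rho D_\rho(a)$.

For $B>R$, define

$$\nu'=(1-\varepsilon)\,g\,\nu_a+w\,\delta_B,\qquad w=1-(1-\varepsilon)\mathbb E_ag\in[\varepsilon,1],$$

where $\delta_B$ is the point mass at $B$. Then $\mathrm{KL}(\nu_a,\nu')=\mathbb E_a[-\log((1-\varepsilon)g)]$, which gives the first claim.

Put $\kappa=\varepsilon/(4R)$. By (8) and $L_\star(\lambda)\ge e^{-\lambda R}$, we can choose $B$ so large that

$$\frac{L_{\nu'}(\rho\lambda)}{L_\star(\lambda)^\rho}\le1-\varepsilon+e^{-\rho\lambda(B-R)}\le e^{-\varepsilon/2}\qquad\text{for all }\lambda\ge\kappa.$$

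For $x\in[0,R]$, the map $\lambda\mapsto-\lambda x-\log L_\star(\lambda)$ is $R$-Lipschitz. Hence

$$I_{\nu'}(x)\ge\rho\sup_{\lambda\ge\kappa}\{-\lambda x-\log L_\star(\lambda)\}+\frac\varepsilon2\ge\rho\big(I_\star(x)-\kappa R\big)+\frac\varepsilon2\ge\rho I_\star(x)+\frac\varepsilon4.$$

For $x<0$, we have $I_{\nu'}(x)=\infty$. ∎

We now prove the theorem, assuming without loss that $D_\rho(a)<\infty$. Replace $\nu_a$ by $\nu'$, and write $\mathbb P'$ for probabilities in the new instance. Since $I_{\nu'}(\mu_\star)>0$, we have $\mu_{\nu'}>\mu_\star$, so $a$ is now the unique optimal arm. The original instance has $r\ge1$, so $I_{\nu'}\ge\rho I_\star\ge\rho I_b$ for every $b\ne a$. The new index is therefore at least $\rho$.

Suppose in addition that $K=2$ and $\nu_\star$ has an atom at $m_\star$. Since $I_{\nu'}$ is infinite below $m_\star$, we have $m_{\nu'}\ge m_\star$, so the new instance is balanced. Moreover $I_\star$ is bounded on $[m_\star,\infty)$, so the margin $\varepsilon/4$ makes the new index strictly greater than $\rho$.

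Under either hypothesis of the theorem, the regret on the new instance is at most $T^{1-\rho+o(1)}$. The event $E=\{N_T(a)\le T/2\}$ thus has $\mathbb P'(E)\le T^{-\rho+o(1)}$. The standard change-of-measure inequality [11] states that

$$\mathbb E[N_T(a)]\,\mathrm{KL}(\nu_a,\nu')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.$$

Along any sequence of horizons with $\mathbb E[N_T(a)]=O(\log T)$, Markov's inequality gives $\mathbb P(E)\to1$. Consequently

$$\liminf_{T\to\infty}\frac{\mathbb E[N_T(a)]}{\log T}\ge\frac{\rho}{\rho D_\rho(a)-\log(1-\varepsilon)}.$$

Let $\varepsilon\downarrow0$. ∎

## Appendix C: Proof of Theorem 3

Put $s=\min(r,1)\in[\rho,1]$ and $\Delta=\min_{a\ne\star}\Delta_a$. Let $R_a$ be the diameter of the support of $\nu_a$. Throughout, $t$ is larger than a constant, and $M,k$ are as in Algorithm 1.

**Step 1: A good event.** Let $\Gamma_t$ be the event that every arm $a$, including $\star$, satisfies the following.

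- (i) $|\bar X^a_n-\mu_a|<\Delta/2$ for all $n\ge\log^2t$.
- (ii) If $R_a>0$, the first $M$ rewards of $a$ have range in $[R_a/2,R_a]$, and $|\log\hat L_{a,M}(\lambda)-\log L_a(\lambda)|\le t^{-1/4}$ for all $0\le\lambda\le2k/R_a$.

Then $\mathbb P(\Gamma_t^c)=O(t^{-3})$. For (i) this is Hoeffding's inequality, and the range condition fails with probability exponentially small in $M$. For the last condition, the Dvoretzky–Kiefer–Wolfowitz inequality puts the empirical distribution function uniformly within $M^{-1/3}$ of the true one, except with probability $2e^{-2M^{1/3}}$. Integration by parts then gives

$$|\hat L_{a,M}(\lambda)-L_a(\lambda)|\le M^{-1/3}e^{-\lambda m_a}\le M^{-1/3}e^{2k}L_a(\lambda)=t^{-1/3+o(1)}L_a(\lambda).$$

Under (ii), the grid built from a leader $\ell$ lies in $[0,2k/R_\ell]$, reaches at least $k/R_\ell$, and has mesh at most $2/(kR_\ell)$.

**Step 2: The best arm is rarely refused.** Call round $t$ a *miss* if $\star$ is the challenger and is not pulled. Consider a miss on $\Gamma_t$. Then $\hat\mu_\star<\hat\mu_\ell$. Since $n_\ell\ge M\ge\log^2t$, condition (i) forces $n_\star<\log^2t$.

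Also $R_\ell>0$. Indeed, $r>0$ implies $m_\star\ge m_\ell$, so a constant arm cannot have a larger empirical mean than $\star$. By (ii) we have $W>0$, and the miss requires $Z>\tau_t$.

Fix $n<\log^2t$ and an arm $\ell\ne\star$ with $R_\ell>0$. Consider the statistic $Z$ formed from the first $n$ rewards of $\star$ and the first $M$ rewards of $\ell$. Both sample sizes are deterministic, so the samples are independent. Condition on the second one, assuming that it satisfies (ii). Put

$$h_\pi=\sum_j\pi_j\hat f_j^\rho,\qquad V(\pi)=\prod_{i\le n}h_\pi(X_i^\star)^{s/\rho},$$

so that $e^{sZ}=\max_\pi V(\pi)$. Since $s/\rho\ge1$, Jensen's inequality, (2) and (ii) give

$$\mathbb E_\star[h_\pi^{s/\rho}]\le\sum_j\pi_j\frac{L_\star(s\lambda_j)}{\hat L_{\ell,M}(\lambda_j)^s}\le e^{t^{-1/4}}.$$

Hence $\mathbb E[V(\pi)]\le2$ for each fixed $\pi$.

We pass to the maximum by the volume argument of [7]. Let $\hat\pi$ maximize $V$. Every point $\pi=(n\hat\pi+\pi')/(n+1)$ with $\pi'$ in the simplex satisfies $h_\pi\ge\frac n{n+1}h_{\hat\pi}$, and so $V(\pi)\ge e^{-1/\rho}V(\hat\pi)$. These points fill a fraction $(n+1)^{-k^2}$ of the simplex. Integrating $V$ against the uniform law on the simplex gives

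$$\mathbb E[e^{sZ}]\le2e^{1/\rho}(n+1)^{k^2}=\exp\big(O((\log t)^{1/4}\log\log t)\big).$$

Markov's inequality and a union bound over $n$ and $\ell$ now yield

$$\mathbb P(\text{round }t\text{ is a miss})\le p_t:=t^{-s}e^{-(s/2)\sqrt{\log t}}.$$

**Step 3: The best arm usually leads.** In the rounds of $[t/2,t)$, arm $\star$ is the challenger at least $t/(3K)$ times. If fewer than $t/(24K)$ of these rounds are misses, it has at least $7t/(24K)\ge M$ pulls before round $t$. On $\Gamma_t$ it is then the leader $\ell_t$ of round $t$. Applying Markov's inequality to the number of misses gives $\mathbb P(\ell_t\ne\star)=O(p_{\lceil t/2\rceil})$. Therefore

$$\sum_{K<t\le T}\mathbb P(\ell_t\ne\star)=\begin{cases}O(1),&s=1,\\O(T^{1-s}),&s<1.\end{cases}\tag{9}$$

**Step 4: Pulls of a sub-optimal challenger.** Fix $a\ne\star$ and $0<J<D_\rho(a)$. Choose $\delta>0$ and $h=\sum_iw_if_{\theta_i}^\rho\in\mathcal H_\rho$ with $\rho^{-1}\mathbb E_a\log h\ge J+2\delta$. Suppose that $a$ is pulled in a round $t\le T$ in which $\Gamma_t$ holds, $\ell_t=\star$, and $a$ already has $n\ge\tau_T/J$ pulls.

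If the pull occurs in line 3, then (i) gives

$$\bar X^a_n\ge\mu_a+\Delta/2.\tag{10}$$

Otherwise $R_\star>0$ and $Z\le\tau_t\le nJ$. Move each $\theta_i$ to its nearest grid point, and replace $L_\star$ by $\hat L_{\star,M}$. By Step 1 and $k\to\infty$, for large $t$ this changes each $\log f_{\theta_i}$ by at most $\delta$, uniformly on the support of $\nu_a$. Thus $Z\ge\rho^{-1}\sum_{i\le n}\log h(X_i^a)-n\delta$, and so

$$\frac1{n\rho}\sum_{i\le n}\log h(X_i^a)\le J+\delta.\tag{11}$$

The events (10) and (11) do not depend on $t$. By Hoeffding's inequality, their probabilities are exponentially small in $n$. Each $n$ corresponds to at most one pull of $a$, so these pulls contribute $O(1)$ in expectation. Altogether,

$$\mathbb E[N_T(a)]\le\frac{\tau_T}J+O(1)+\sum_{K<t\le T}\mathbb P(\ell_t\ne\star).$$

If $\rho\le r<1$, (9) gives $\mathfrak R_T=O(T^{1-r})$. If $r\ge1$, letting $J\uparrow D_\rho(a)$ gives $\limsup_T\mathbb E[N_T(a)]/\log T\le1/D_\rho(a)$. Hence TMD($\rho$) is $\rho$-robust, and Theorem 2 supplies the matching lower limit. ∎
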